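# Closing the Gap in Sparse Autoencoders: The Ground Truth Loss Is Learnable for Every Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) are trained to reconstruct superposed activations, but their purpose is to recover the hidden features. Cui et al. (2025) formalized the gap between the two objectives and proposed reweighting to narrow it. We show that the gap can be closed. Suppose the features are independent, each is active with probability about $p$, and their common law is approximately known. We assume nothing about the superposition matrix. Then $O_\varepsilon(n_p\log(e/p)/p)$ unlabeled activations in dimension $n_p$ determine the ground truth loss of every one-layer monotone encoder on every feature, up to one permutation and an error of $\varepsilon$ on the scale of the feature's energy. Consequently, unsupervised training can match the best supervised encoder, feature by feature, however many features there are. The method reweights firing events by their inverse frequency. Labels can reduce the worst-case sample size by at most a factor $O_\varepsilon(\log^2(e/p))$. The guarantee is statistical, and we show that in this generality the supervised problem is itself NP-hard.

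## 1 Introduction

Under the superposition hypothesis, a network stores many sparse features $x$ in a shorter activation vector $x_p=W_px$ (Elhage et al., 2022). An SAE tries to undo this map with a one-layer encoder. Its success is measured by the *ground truth loss*, the squared distance between its latents and $x$. Since $x$ is hidden, training minimizes the error in reconstructing $x_p$ instead.

Cui et al. (2025) studied this substitution. They exhibited features that shrink or vanish, computed the gap between the two losses at the true weights, and reweighted the coordinates of the residual to reduce it. They left the design of a loss that closes the gap to future work.

An SAE can miss a feature for two reasons. Interference may prevent every encoder from reading it. Alternatively, a good encoder may exist while unlabeled data fail to single it out. Recovery theorems usually exclude both possibilities by assuming that $W_p$ is well behaved. We ask whether the second possibility exists at all: *can unlabeled activations achieve whatever ground truth labels achieve, for an arbitrary superposition?*

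Estimating $W_p$ first does not answer this, because that can take exponentially many samples (Anderson et al., 2014). We prove that such an estimate is unnecessary. Take any model that predicts how often each linear threshold fires, to within a small relative error. Its matrix may be wrong. Nevertheless, its simulated labels give every encoder nearly the same loss as the true labels do.

The main results are as follows.

- **The gap closes.** Matching firing frequencies determines the ground truth loss. The required accuracy does not depend on the matrix, the dimension, the number of features or the sparsity (Theorem 1).
- **Labels are unnecessary.** With $O_\varepsilon(n_p\log(e/p)/p)$ unlabeled samples, one can match the best supervised encoder on every feature (Theorem 2). Evaluating a given SAE of width $n_m$ takes only $O_\varepsilon(\log(en_m/p)/p)$ samples (Corollary 1).
- **The sample size is nearly optimal.** Even with labels, $\Omega(n_p/(p\log(e/p)))$ samples are needed (Theorem 3). We also prove limits on accuracy and computation (Propositions 2 and 3).

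## 2 Related Works

### 2.1 Superposition and SAE Feature Recovery

Garg et al. (2026) and Vompa (2026) study when features can be read linearly from a superposition. This concerns whether a good encoder exists. We ask whether data reveal the best one.

Nelson et al. (2026) and Peng et al. (2026) prove identifiability and recovery for SAEs under restricted isometry conditions. They allow dependent features, which we do not, whereas we allow every matrix. Dorrell (2026) derives constraints on dictionary learning optima without a generative model. Liu et al. (2026) compare supervised and unsupervised recovery empirically.

Our data model is an instance of overcomplete independent component analysis. Its exact identifiability is well studied (Eriksson & Koivunen, 2004; Wang & Seigal, 2024). Finite-sample guarantees, such as those of Goyal et al. (2014) and Barak et al. (2015), recover the matrix at a cost that depends on its conditioning or overcompleteness. To our knowledge, no earlier result matches supervised feature recovery uniformly over all matrices.

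### 2.2 Risk Estimation without Labels

The closest idea is due to Balasubramanian et al. (2011). They estimate the risk of a linear classifier from unlabeled data and a known label frequency, assuming Gaussian class-conditional scores. Steinhardt & Liang (2016) assume conditionally independent views instead. Here the interference can be far from Gaussian, the labels are rare, and one permutation must serve all encoders.

We borrow several tools. Training an encoder on simulated pairs is the sleep phase of Hinton et al. (1995). Our distance is the relative metric of Haussler (1992). Lemma 1 follows the classical cumulant approach to identically distributed linear forms (Kagan et al., 1973). Lemma 2 uses a stopping argument in the style of Hoffmann-Jørgensen (1974). Inverting a compound Poisson law by a convolution logarithm is known as decompounding (Buchmann & Grübel, 2003). The new steps are the stability of this inversion at the vanishing scale $p$ (Lemma 3) and the construction of a single permutation (Lemma 5).

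## 3 Preliminaries & Mathematical Formulations

**Notations.** We write $[n]=\{1,\dots,n\}$, abbreviate $x_p$ to $y$, and let $w_i$ be the $i$-th column of $W_p\in\mathbb R^{n_p\times n}$.

**Sparsity of ground truth features.** Fix $S_0\in(0,1)$ and an atomless law $\mathcal A$ on $(0,1]$, scaled so that $1$ is in its support. The uniform law is the standard example. *All constants may depend on $S_0$ and $\mathcal A$.* The sparsity is any $S\in[S_0,1)$, and $p=1-S$.

The features are independent. Feature $x_i$ is zero with probability $1-p_i$ and otherwise equals an amplitude $a_i\in(0,1]$.

**Superposition of features.** A *model* $M$ consists of these $n$ laws and an arbitrary matrix $W_p$. We write $P_M$ for the law of $y=W_px$. The model is *$\delta$-regular* if, for every $i$, we have $|p_i/p-1|\le\delta$ and the distribution function of $a_i$ is uniformly within $\delta$ of that of $\mathcal A$.

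The i.i.d. model of Cui et al. with amplitude law $\mathcal A$ is $0$-regular. The learner knows $p$, $\mathcal A$ and $n$. Zero columns are allowed, so an upper bound on $n$ suffices.

**Sparse autoencoders.** A *latent* with direction $v$ is a function $f(y)=\sigma(v^\top y)$, where $\sigma:\mathbb R\to[0,1]$ is nondecreasing. This includes ReLU and JumpReLU with arbitrary weights, biases and thresholds, clipped at $1$. Since $x_i\le1$, clipping never increases the error, so our benchmark is at least as strong as the best unclipped encoder.

**Feature recovery.** The loss of a latent on feature $i$, and the ground truth loss of an encoder up to reordering, are

$$\ell_M(i,f)=\mathbb E_M\big(x_i-f(y)\big)^2,\qquad \mathcal L_{\rm GT}^M(f_1,\dots,f_n)=\min_{\tau}\sum_i\ell_M(i,f_{\tau(i)}).$$

The zero latent has loss of order $p$. Meaningful errors must therefore be small compared with $p$ for one feature, and with $np\asymp\mathbb E\|x\|^2$ in total.

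## 4 Theoretical Results

Section 4.1 explains why reweighting the residual is insufficient. Section 4.2 introduces a loss that closes the gap, Section 4.3 derives finite-sample guarantees, and Section 4.4 gives lower bounds. The proofs are in Appendix A.

### 4.1 Reweighting the Residual Cannot Close the Gap

The weighted loss of Cui et al. is

$$\mathcal L_{\rm WSAE}(W_m)=\mathbb E\big\|\Gamma\big(y-W_m^\top{\rm ReLU}(W_my)\big)\big\|^2,\qquad W_m\in\mathbb R^{n_m\times n_p}.$$

The familiar identity $y={\rm ReLU}(y)-{\rm ReLU}(-y)$ has the following consequence.

**Proposition 1 (Uninformative minimizers).** *Suppose $n_m\ge2n_p$, the amplitudes have support $[0,1]$, and the columns of $W_p$ positively span $\mathbb R^{n_p}$. For every invertible $\Gamma$, the minimizers of $\mathcal L_{\rm WSAE}$ are exactly the matrices satisfying $W_m^\top{\rm ReLU}(W_my)=y$ for all $y$.*

This set depends on neither $\Gamma$ nor $W_p$. In particular, the closed form in Theorem 1 of Cui et al. need not be a global minimizer at these widths, since it has positive loss for the triangle in their Example 2. We use their framework but none of their theorems.

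### 4.2 Reweighting by Firing Frequency Closes the Gap

For a family $\mathcal H$ of open halfspaces, define

$$\Delta_{\mathcal H}(P,Q)=\sup_{H\in\mathcal H}\frac{|P(H)-Q(H)|}{p+P(H)+Q(H)}.$$

Each firing event is weighted by its inverse frequency, down to the frequency of one feature. This distance satisfies the triangle inequality (Haussler, 1992). For $\mathcal V\subseteq\mathbb R^{n_p}$, let $\mathcal H_L(\mathcal V)$ consist of the sets $\{v^\top y+b>0\}$ in which $v$ is a linear combination of at most $L$ members of $\mathcal V$.

**Theorem 1 (Closing the gap).** *For every $\varepsilon>0$ there are $\delta>0$ and $L\in\mathbb N$ such that the following holds for all $n$, $n_p$, $p$ and $\mathcal V$. Let $M,M'$ be $\delta$-regular models with $\Delta_{\mathcal H_L(\mathcal V)}(P_M,P_{M'})\le2\delta$. Then there is one permutation $\tau$ of $[n]$ such that*

$$\big|\ell_{M'}(\tau(i),f)-\ell_M(i,f)\big|\le\varepsilon\big(p+\ell_M(i,f)\big)\tag{1}$$

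*for every feature $i$ and every latent $f$ with direction in $\mathcal V$.*

Summing (1) gives, for every encoder with directions in $\mathcal V$,

$$\big|\mathcal L^{M'}_{\rm GT}-\mathcal L^M_{\rm GT}\big|\le\varepsilon\big(np+\mathcal L^M_{\rm GT}\big).$$

The theorem allows positive interference, repeated columns and arbitrarily bad conditioning. It also covers features that can be read only in part. The following example shows the main difficulty.

**Example 1 (Coincidences imitate a feature).** Let $n_p=1$ and $p\to0$, with uniform amplitudes. If $y=\frac45x_1$, then $\{y>3/4\}$ has probability $p/16$, and feature 1 is always the cause. If $y=\frac12\sum_{j\le p^{-1/2}}x_j$, the same event has probability $(1+o(1))p/16$. It is now caused by pairs, and each feature takes part in a vanishing fraction of the firings.

The proof must subtract such coincidences, of every order, with error $o(p)$. It must do so although frequent events are known only to a small *relative* error, which can be much larger than $p$.

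### 4.3 Training and Evaluating SAEs without Labels

Let $P_N$ be the empirical law of $N$ independent activations. Define the *frequency-weighted loss* of a candidate model by

$$\mathcal L_{\rm FW}(\hat M)=\Delta_{\mathcal H}(P_N,P_{\hat M}),$$

where $\mathcal H$ contains all open halfspaces. Fix any class $\mathcal F$ of latents containing $0$, and train in two steps.

1. **Decoder.** Choose any $\delta$-regular $\hat M$ with $\mathcal L_{\rm FW}(\hat M)\le\delta$.
2. **Encoder.** For each $j$, choose $\hat f_j\in\mathcal F$ minimizing the simulated loss $\ell_{\hat M}(j,\cdot)$ to within $\varepsilon p/2$.

**Theorem 2 (Unsupervised training matches supervised training).** *For every $\varepsilon\in(0,1)$ there are $\delta,C>0$ with the following property. Let the true model $M$ be $\delta$-regular, and let*

$$N\ge C\,\frac{n_p\log(e/p)+\log(1/\beta)}{p}.$$

*With probability at least $1-\beta$, step 1 is feasible, and every outcome has a permutation $\tau$ such that (1) holds for all latents with $M'=\hat M$, and*

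$$\ell_M(i,\hat f_{\tau(i)})\le\inf_{f\in\mathcal F}\ell_M(i,f)+\varepsilon p\qquad\text{for every }i\in[n].$$

Up to $\varepsilon p$, any shrinking or vanishing that remains is therefore forced on $\mathcal F$ by the superposition. The simulated losses also tell the learner which of its latents are accurate.

**Corollary 1 (Evaluating a given SAE).** *Fix $n_m$ latents with directions $\mathcal V$, and use $\mathcal H_L(\mathcal V)$ in step 1, with $\delta,L$ from Theorem 1. If $M$ is $\delta$-regular, then $C_\varepsilon\,p^{-1}\log(en_m/(p\beta))$ fresh samples suffice, with probability $1-\beta$, for step 1 to be feasible and for every outcome to satisfy (1) for these latents.*

### 4.4 Limits of Any Remedy

In this subsection the models are $0$-regular, and ${\rm Var}(x_1)\asymp p$.

**Theorem 3 (Labels save few samples).** *There are $c,d_0>0$ such that, if $n_p\ge d_0$ and $N\le c\,n_p/(p\log(e/p))$, the following holds for all large $n$. Consider any learner that sees $N$ labeled pairs $(x,y)$ and returns a latent $\hat f$. For some $W_p$, a clipped ReLU latent has loss at most $\frac14{\rm Var}(x_1)$ on feature 1, while $\ell_M(1,\hat f)\ge\frac34{\rm Var}(x_1)$ with probability at least $1/2$.*

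For fixed small $\varepsilon$, the sample size in Theorem 2 is thus optimal up to a factor $O(\log^2(e/p))$.

Our constants come from a compactness argument and are not explicit. The next result shows that they cannot be polynomial in $1/\varepsilon$.

**Proposition 2 (Cost of accuracy).** *Let $\mathcal A$ be uniform, $S=1/2$ and $n_p=1$. For small $\varepsilon$, any unlabeled method achieving (1) for all $n$ and $W_p$ with probability $2/3$ needs $\exp(c\,\varepsilon^{-1/2})$ samples.*

We do not claim an efficient implementation of the two training steps. For arbitrary matrices there is a computational obstacle that labels do not remove.

**Proposition 3 (Cost of computation).** *Given $W_p$ and $p$, it is NP-hard to distinguish the case where some clipped ReLU latent has loss at most $\frac14{\rm Var}(x_1)$ on feature 1 from the case where every latent has loss at least $\frac34{\rm Var}(x_1)$.*

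## 5 Conclusion

For independent features with an approximately known law, the ground truth loss of an SAE is observable. Relative firing frequencies determine it for every superposition matrix, from nearly as few samples as supervised learning needs. What limits recovery in this model is the expressive power of the encoder and the cost of optimization. Appendix B discusses the hypotheses and the cases left open.

## Appendix A: Proofs

### A.1 Proofs Related to Section 4.1

**Proof of Proposition 1.** Stacking $I$, $-I$ and zero rows gives loss zero. By continuity, every minimizer therefore reconstructs the whole support $W_p[0,1]^n$. This set contains a neighborhood of the origin, and positive homogeneity extends the identity to all $y$. The converse is immediate. ∎

### A.2 Proofs Related to Section 4.2

We prove Theorem 1 by contradiction, so we work with a sequence of pairs of $\delta$-regular models with $\delta\to0$. The dimensions, the matrices and $p$ may all vary. We suppress the sequence index and pass to subsequences freely. In particular, either $p\to0$ (the *sparse case*) or $p\to p_\infty\in(0,1)$ (the *dense case*).

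Let $Z=b+\sum_jc_jx_j$ and $Z'=b'+\sum_jc_j'x_j'$ be affine forms in the two models. Call them *matched* if, uniformly in $z$,

$$|\mathbb P(Z>z)-\mathbb P(Z'>z)|=o\big(p+\mathbb P(Z>z)\big).$$

Vague convergence on an open set means convergence against continuous functions with compact support in that set. We use three facts.

**(F1) Anti-concentration.** For independent $X_j$ with symmetrizations $\tilde X_j$, the sum $\sum_j X_j$ lies in any unit interval with probability at most $C(\sum_j\mathbb E\min(\tilde X_j^2,1))^{-1/2}$ (Esseen, 1968). Since $x_j\in[0,1]$ and ${\rm Var}(x_j)\ge p_j(1-p_j)\mathbb Ea_j^2\gtrsim p$, this gives

$$\sup_z\mathbb P(z\le Z\le z+1)\le C\Big(p\sum_j\min(c_j^2,1)\Big)^{-1/2}.$$

**(F2) Escape.** Suppose $\min_{j\in G}|c_j|\to\infty$. For fixed $A$, the probability that some feature in $G$ is active and $|Z-z|\le A$ tends to zero, uniformly in $z$. To see this, condition on the active set and on all amplitudes except one in $G$. Then use the uniform continuity of the distribution function of $\mathcal A$.

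**(F3) Limits of sums.** A limit of shifted sums of independent, uniformly negligible variables is infinitely divisible. Its Lévy measure is the vague limit, off zero, of the sum of their laws (Kallenberg, 2002, Chapter 15). If an infinitely divisible law is bounded above, it has no Gaussian part, and its Lévy measure $\Lambda$ lives on $(-\infty,0)$ with $\int\min(|s|,1)\,d\Lambda<\infty$ (Sato, 1999, Theorem 24.7). It is then a translate of the sum $B_\infty$ of the points of a Poisson process with intensity $\Lambda$. The top of the support of $B_\infty$ is $0$.

#### One direction in the dense case

**Lemma 1.** *In the dense case, suppose $Z,Z'$ are matched and $\sum_j\min(c_j^2,1)$ and $\sum_j\min(c_j'^2,1)$ are bounded. Along a subsequence, the counting measures of $(c_j)$ and $(c_j')$ have the same vague limit on $\mathbb R\setminus\{0\}$.*

*Proof.* Order the coefficients by decreasing modulus, pad with zeros, and let each converge in $[-\infty,\infty]$. Finitely many limits are infinite, and the others form a square-summable sequence $(u_j)$. Let $Z^0$ be $Z$ without the diverging terms, and subtract $\mathbb EZ^0$ from both $Z$ and $Z'$. By the central limit theorem for the small terms, along a subsequence,

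$$Z^0\Rightarrow U=\xi+\sum_ju_j(X_j-\mathbb EX).$$

Here $\xi$ is an independent, possibly degenerate Gaussian, and the $X_j$ are independent copies of a variable $X$ with the limiting feature law.

By (F2), the law of $Z$ converges vaguely to a positive multiple of the law of $U$. The law of $Z'$ has the same nonzero vague limit. Hence the mean of $Z'^0$ stays bounded, and the analogous variable $U'$ has the law of $U$ up to translation. Both have all exponential moments. Comparing cumulants gives

$$\kappa_k\sum_ju_j^k=\kappa_k\sum_ju_j'^k\qquad(k\ge3),$$

where $\kappa_k$ is the $k$-th cumulant of $X$.

We claim that infinitely many even and infinitely many odd $\kappa_k$ are nonzero. The function $\varphi(z)=\mathbb Ee^{zX}$ is entire of exponential type.

- If only finitely many even cumulants were nonzero, then $\varphi(z)\varphi(-z)=e^{q(z)}$ for an even polynomial $q$. Exponential type forces $q=0$, so ${\rm Var}(X)=0$, which is false.
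- If only finitely many odd cumulants were nonzero, then $\varphi(z)=e^{q(z)}\varphi(-z)$ for a polynomial $q$. Hadamard factorization makes $q$ linear, so $X$ is symmetric about a point. But $X$ is nondegenerate and its only atom is at its minimum.

Let $e(u)$ be the difference between the two multiplicities of $u$. If the multisets differ, take the largest $u>0$ with $(e(u),e(-u))\ne(0,0)$. Divide the power sum identities by $u^k$, and let $k\to\infty$ along even and then odd indices with $\kappa_k\neq0$. We get $e(u)+e(-u)=e(u)-e(-u)=0$, a contradiction. ∎

#### One direction in the sparse case

Call $Z$ *sharp* if $\mathbb P(Z>0)=O(p)$ and $\mathbb P(Z>-A)$ is bounded away from zero for some fixed $A$. Along a subsequence, $Z$ converges in law on the extended line to a limit supported in $[-\infty,0]$. Write $-t_0$ for the top of that support, and call $t_0\in[0,A]$ the *depth*.

**Lemma 2.** *In the sparse case, let $Z$ be sharp. Along a subsequence there is $\theta\to0$ such that the independent decomposition*

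$$Y:=Z+t_0=B+V+J,\qquad B=\sum_{c_j<-\theta}c_jx_j,\qquad J=\sum_{c_j>\theta}c_jx_j$$

*has the following properties for every fixed $\gamma>0$.*

*(a) $p\,\#\{j:c_j>\theta\}\to0$.*

*(b) There are $\kappa>0$ and $B_\infty$ as in (F3) such that $\mathbb Eg(B+s)\to\kappa\,\mathbb Eg(B_\infty+s)$ uniformly in $s$, for every $g\in C_c(\mathbb R)$. In particular, $\mathbb P(B>-\gamma)$ is bounded away from zero.*

*(c) $V\to0$ in probability, and $\mathbb P(V\ge z+\gamma)\le o(1)\,\mathbb P(V>z)$ uniformly in $z\ge0$.*

*(d) For each $u>t_0$, the number of $j$ with $c_j\ge u$ is bounded.*

*Proof.* By (F1), $p\sum_j\min(c_j^2,1)=O(1)$. Hence $p$ times the counting measure of the coefficients converges vaguely on $[-\infty,\infty]\setminus\{0\}$ to some $\mu$. Let $G$ index the coefficients whose modulus exceeds a cutoff tending to infinity. Let the cutoff grow so slowly that $G$ accounts, in the limit, exactly for the masses of $\mu$ at $\pm\infty$.

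Delete these terms from $Y$ to obtain $Y^0$. After a shift, $Y^0$ is tight: its terms with $|c_j|\le1$ have bounded total variance, and its other terms have bounded total rate and tight sizes.

The probability that no feature in $G$ is active tends to some $\kappa>0$. By (F2), the vague limit of $Y$ is $\kappa$ times that of $Y^0$. It is nonzero, so the shifts are bounded and $Y^0$ is tight. Its limit has a support whose top is $0$. By (F3),

$$Y^0\Rightarrow B_\infty,\qquad \Lambda=\int_{\mathbb R}{\rm Law}(ca)\,\mu(dc),\qquad a\sim\mathcal A.$$

In particular, $\mu((0,\infty))=0$.

Also $\mu(\{+\infty\})=0$. Otherwise, with probability bounded away from zero, exactly one feature in $G$ would be active and its coefficient would be positive. This contradicts $\mathbb P(Z>0)\to0$.

Now let $\theta\to0$ slowly. Then (a) holds, and the part of $B$ outside $G$ converges in law to $B_\infty$. Together with (F2), this gives (b).

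Comparing characteristic functions in $Y^0\Rightarrow B_\infty$ shows that $V\to0$ in probability. Now $V-\mathbb EV$ is a sum of independent centered terms bounded by $\theta$. The central limit theorem forces ${\rm Var}(V)\to0$, and then $\mathbb EV\to0$.

Eventually $\theta$ and $|\mathbb EV|$ are below $\gamma/4$. Start from $\mathbb EV$, add the centered terms one at a time, and stop when the sum first exceeds $z+\gamma/4$. At that time it is at most $z+\gamma/2$. By Chebyshev's inequality, the remaining sum has modulus at most $\gamma/4$ with probability $1-o(1)$. Therefore

$$\mathbb P(V\ge z+\gamma)\le o(1)\,\mathbb P(\text{stop}),\qquad \mathbb P(V>z)\ge(1-o(1))\,\mathbb P(\text{stop}).$$

This proves (c).

For (d), take $t_0+\gamma<u$. Then

$$O(p)\ge\mathbb P(Y>t_0)\ge\mathbb P(B+V>-\gamma)\,\mathbb P(J>t_0+\gamma)\gtrsim\min\big(1,\;p\,\#\{j:c_j\ge u\}\big),$$

because $1$ is in the support of $\mathcal A$. ∎

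**Lemma 3.** *In the sparse case, let $Z,Z'$ be matched and sharp, so that they have the same depth $t_0$. Along a subsequence, the counting measures of $(c_j)$ and $(c_j')$ have the same vague limit on $(t_0,\infty)$.*

*Proof.* Apply Lemma 2 to both forms. Put

$$\nu=\sum_{c_j>\theta}p_j\,{\rm Law}(c_ja_j),\qquad\lambda=\nu(\mathbb R)\to0.$$

Replace $J$ by a compound Poisson variable with law $e^{-\lambda}e^{*\nu}$, where $e^{*\nu}=\sum_{m\ge0}\nu^{*m}/m!$. The total variation error is at most $\sum_{c_j>\theta}p_j^2=o(p)$. Do the same for $J'$. The forms remain matched.

Define $T(t)=p+\mathbb P(Y>t)$. The corresponding function for $Y'$ is $(1+o(1))T$, uniformly in $t$. By independence and Lemma 2(b,c), for fixed $t\in\mathbb R$ and $\gamma>0$,

$$\mathbb P(J>t+\gamma),\quad\mathbb P(V+J>t+\gamma),\quad\mathbb P(B+J>t+\gamma)\quad\text{are all }O(T(t)).\tag{2}$$

Call a sequence $\mu$ of locally finite signed measures on $[0,\infty)$ *negligible* if, for every fixed $t\in\mathbb R$ and $g\in C_c((t,\infty))$,

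$$\int|g|\,d|\mu|=O(T(t))\qquad\text{and}\qquad\int g\,d\mu=o(T(t)).$$

*Step 1: remove $V$.* Let $g$ be supported in $[t+3\gamma,\infty)$. The event $B+J>t+2\gamma$ has probability $O(T(t))$. On it, the conditional expectation of $|g(Y)-g(B+J)|$ given $B+J$ is uniformly $o(1)$. If instead $B+J=u\le t+2\gamma$, then $g(u)=0$, and Lemma 2(c) gives

$$\mathbb P(V\ge t+3\gamma-u)\le o(1)\,\mathbb P(V>t+2\gamma-u).$$

Integrating over $u$ shows that $\mathbb Eg(Y)-\mathbb Eg(B+J)=o(T(t))$.

Matching gives $\mathbb Eg(Y)-\mathbb Eg(Y')=o(T(t))$, by integration by parts for smooth $g$ and uniform approximation in general. Hence

$$\mathbb Eg(B+J)-\mathbb Eg(B'+J')=o(T(t)).\tag{3}$$

*Step 2: remove $B$.* Fix $t$. By (2), every subsequence has a further one along which the laws of $J$ and $J'$, divided by $T(t)$, converge vaguely on $(t,\infty)$. Call the limits $\Xi$ and $\Xi'$. They are finite on each $[t+\gamma,\infty)$.

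The measure $\kappa\,{\rm Law}(B_\infty)$ is the same for both forms, since it is their common vague limit. The function $s\mapsto\mathbb Eg(B_\infty+s)$ is continuous and tends to zero at $+\infty$. Both it and $\mathbb Eg(B+s)$ vanish to the left of the support of $g$. Thus (2), (3) and Lemma 2(b) give

$$\int\mathbb Eg(B_\infty+s)\,(\Xi-\Xi')(ds)=0.\tag{4}$$

By dominated convergence, (4) extends to every bounded continuous $g$ vanishing on some $(-\infty,t+\gamma]$.

Let $\Lambda_\zeta$ be the restriction of $\Lambda$ to $(-\infty,-\zeta)$. Its compound Poisson law has the convolution inverse

$$\iota=e^{\Lambda_\zeta(\mathbb R)}\,e^{*(-\Lambda_\zeta)},$$

a finite signed measure on $(-\infty,0]$. Apply (4) to the function $s\mapsto\int g(s+z)\,\iota(dz)$. This replaces $B_\infty$ in (4) by the sum of its points in $[-\zeta,0)$, which tends to zero as $\zeta\to0$. Therefore $\Xi=\Xi'$.

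It follows that ${\rm Law}(J)-{\rm Law}(J')$ is negligible. Since $\lambda,\lambda'\to0$, so is $e^{*\nu}-e^{*\nu'}$.

*Step 3: control coincidences.* We claim that, for fixed $t$ and $\gamma>0$,

$$\int T(t+\gamma-s)\,e^{*\nu}(ds)=O(T(t)),\tag{5}$$

and likewise for $\nu'$. For $t<0$ this is clear, because $T(t)$ is bounded away from zero.

Let $t\ge0$. Write $q_m(z)$ for the probability that $V_+=\max(V,0)$ plus $m$ independent jumps with law $\nu/\lambda$ exceeds $z$. Since $B\le0$, the left side of (5) is at most

$$e^\lambda\Big(p+\sum_{m\ge0}\frac{(2\lambda)^m}{m!}\,q_m(t+\gamma)\Big).$$

Define $\vartheta\in(0,1)$ by $(1-\vartheta)(t+\gamma)=t+\gamma/2$, and put $k=\lfloor\vartheta m\rfloor$. Deleting the $k$ smallest jumps removes at most a fraction $\vartheta$ of the total. Hence $q_m(t+\gamma)\le\binom mk q_{m-k}(t+\gamma/2)$, and

$$\frac{(2\lambda)^m}{m!}\,q_m(t+\gamma)\le2^m\frac{\lambda^k}{k!}\cdot\frac{\lambda^{m-k}}{(m-k)!}\,q_{m-k}(t+\gamma/2)\le2^m\frac{\lambda^k}{k!}\,e^\lambda\,\mathbb P(V_++J>t+\gamma/2).$$

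The last probability is $O(T(t))$ by (2). Since $\lambda\le1$ eventually and $\sum_m2^m/\lfloor\vartheta m\rfloor!<\infty$, (5) follows.

*Step 4: convolution with $e^{*(\pm\nu)}$ or $e^{*(\pm\nu')}$ preserves negligibility.* Let $\mu$ be negligible and let $g$ be supported in $[t+3\gamma,A]$. Uniformly in $s\in[0,A]$,

$$\int|g(s+z)|\,|\mu|(dz)=O(T(t+\gamma-s)),\qquad\int g(s+z)\,\mu(dz)=o(T(t+\gamma-s)).$$

To check uniformity, suppose $s\to s_*$ along a subsequence. Then $g(s+\cdot)\to g(s_*+\cdot)$ uniformly, with supports eventually in one compact subset of $(t+2\gamma-s_*,\infty)$. Also $T(t+2\gamma-s_*)\le T(t+\gamma-s)$ eventually. Both bounds now follow from the definition.

The integrals vanish for $s>A$. Integrate over $s$, using $|e^{*(\pm\nu)}|\le e^{*\nu}$ and (5). The same argument applies to $\nu'$.

*Step 5: take logarithms.* Let $\omega=\nu-\nu'$, and let $\mathrm I$ be the unit mass at zero. By Steps 2 and 4,

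$$e^{*\omega}-\mathrm I=e^{*(-\nu')}*(e^{*\nu}-e^{*\nu'})$$

is negligible. Define $(\partial\mu)(ds)=s\,\mu(ds)$. This operation preserves negligibility, kills $\mathrm I$, and satisfies $\partial e^{*\omega}=(\partial\omega)*e^{*\omega}$. Two more applications of Step 4 show that

$$\partial\omega=e^{*(-\nu)}*e^{*\nu'}*\partial(e^{*\omega}-\mathrm I)$$

is negligible. Since $t_0\ge0$ and $T(t_0)=O(p)$, we conclude that $(\nu-\nu')/p\to0$ vaguely on $(t_0,\infty)$.

*Step 6: read off the coefficients.* By Lemma 2(d), the two counting measures converge along a subsequence, with finitely many atoms above each $u>t_0$. Let $e(u)$ be the difference of the limiting multiplicities. Coefficients tending to infinity contribute nothing on compact sets. Hence Step 5 gives

$$\sum_{u>t_0}e(u)\,{\rm Law}(ua)=0\quad\text{on }(t_0,\infty).$$

If $e\ne0$, take the largest $u$ with $e(u)\ne0$. On a short interval ending at $u$, only its term contributes. That term is nonzero because $1$ is in the support of $\mathcal A$. This is a contradiction. ∎

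#### From one direction to one permutation

A *probe* is an affine function $h(y)=v^\top y+b$. For a feature $i$ of either model, define its coefficient and its *response* by

$$c_h(i)=v^\top w_i,\qquad r_h(i)=p^{-1}{\rm Cov}\big(x_i,\mathbf 1[h(y)>0]\big),$$

both computed in that feature's own model. Responses are unchanged by positive rescaling of $h$.

Write $Z=h(y)=cx_i+Z_{-i}$. For $\delta\le1$,

$$r_h(i)=\frac{p_i}p\Big(\mathbb E\big[a_i\mathbf 1[ca_i+Z_{-i}>0]\big]-\mathbb Ea_i\;\mathbb P(Z>0)\Big),\tag{6}$$

$$|r_h(i)|\le2\,\mathbb P(|Z_{-i}|\le|c|a_i),\qquad\sum_ir_h(i)^2\le2\,\mathbb P(Z>0)/p.\tag{7}$$

For the first inequality, subtract $\mathbf 1[Z_{-i}>0]$, which is independent of $x_i$, inside the covariance. The second is Bessel's inequality for the independent features of one model.

**Lemma 4.** *Suppose a probe $h$ gives matched forms in the two models. If features $i,i'$, each from either model, satisfy $c_h(i),c_h(i')\to u\in\mathbb R\setminus\{0\}$, then $r_h(i)-r_h(i')\to0$.*

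*Proof.* Along a subsequence, $Z_{-i}$ and $Z_{-i'}$ converge in law on $[-\infty,\infty]$ to $U$ and $U'$. Let $X$ be independent with the limiting feature law, so that $X=0$ in the sparse case. Matching gives $U+uX\overset d=U'+uX$.

The masses of $U$ and $U'$ at $\pm\infty$ therefore agree. Their finite parts agree as well, because the characteristic function of $X$ has only isolated zeros. Since $\mathcal A$ is atomless, $\mathbb P(ua+U=0)=0$. Thus (6) has the same limit for both features. ∎

Fix $K\ge1$. Call a probe *rare* if $v$ is a positive multiple of a member of $\mathcal V$ and $P_M(h>0)\le Kp$.

**Lemma 5.** *For all $K\ge1$ and $\varepsilon_1\in(0,1)$ there are $\delta,L$ such that, under the hypotheses of Theorem 1, some bijection $\tau$ from the features of $M$ to those of $M'$ satisfies $|r_h(i)-r_h(\tau(i))|\le\varepsilon_1$ for every $i$ and every rare $h$.*

*Proof.* *Step 1: reduce to bounded sets.* For $\delta\le1/6$, a rare probe has $P_{M'}(h>0)\le3Kp$. By (7), at most $R=\lceil512K/\varepsilon_1^2\rceil$ of the $2n$ features have $|r_h|\ge\varepsilon_1/8$. Set $\eta=\varepsilon_1/(4R)$ and $L=R+R^2$.

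Join two of the $2n$ features if their responses differ by at most $\eta$ for every rare probe. Call a feature *heavy* if $|r_{h_0}|>\varepsilon_1/2$ for some rare $h_0$. Every feature within graph distance $R$ of it has $|r_{h_0}|>\varepsilon_1/4$. Its component $\mathcal C$ therefore has at most $R$ members, all satisfying this bound.

Call a set *balanced* if it has equally many features from each model. It suffices to show that every component containing a heavy feature is balanced. We can then match within these components, with error at most $R\eta$. The remaining features can be matched arbitrarily, with error at most $\varepsilon_1$.

Suppose no $\delta$ works. We obtain a sequence with $\delta\to0$, an unbalanced component $\mathcal C$, and its probe $h_0$. Let $\mathcal C^+$ be the set of features with $|r_{h_0}|\ge\varepsilon_1/8$.

*Step 2: choose finitely many probes.* Say that a rare probe is *anchored at $i$* if $|c_h(i)|=1$ and $|r_h(i)|\ge\eta/2$. A nonzero response implies a nonzero coefficient, so we can make the following choices.

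- For each $i\in\mathcal C$, rescale $h_0$ to be anchored at $i$.
- For each $i\in\mathcal C$ and $i'\in\mathcal C^+\setminus\mathcal C$, choose a rare probe whose responses at $i$ and $i'$ differ by more than $\eta$. Rescale it to be anchored at one of them.

With repetitions, this gives probes $h_1,\dots,h_L$. Write $c_l$ for $c_{h_l}$. Every linear combination of these probes gives matched forms.

Choose $\gamma\in(0,1/3)$ with $\mathcal A((1-3\gamma,1])<\eta/8$. If $h_l$ is anchored at $i$, then (7) gives $\mathbb P(|Z_{-i}|\le1-3\gamma)\ge\eta/8$ eventually. Since $\mathbb P(x_i=0)\ge S_0/2$, the probability $\mathbb P(|h_l|\le1-3\gamma)$ is bounded away from zero. By matching, this holds in both models.

In the dense case, (F1) now bounds $\sum_j\min(c_l(j)^2,1)$. Let $\mathcal G$ be the set of features with $|c_l|>1-\gamma$ for some $l$.

In the sparse case, each $h_l$ is sharp with depth at most $1-3\gamma$. Its anchor has coefficient $+1$, because a negative coefficient gives $-O(p)\le r_{h_l}\le0$ by (6) and monotonicity. Let $\mathcal G$ be the set of features with $c_l>1-\gamma$ for some $l$.

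In both cases $\mathcal G\supseteq\mathcal C$, and $|\mathcal G|$ is bounded. The sparse case uses Lemma 2(d).

*Step 3: profiles.* Label $\mathcal G\cup\mathcal C^+$ along a subsequence so that all set memberships and the roles of all probes are constant. Let each $(c_l(i))_{l\le L}$ converge in $(\mathbb R\cup\{\infty\})^L$, where $\infty$ is unsigned. Call the limit the *profile* of $i$.

Suppose $i\in\mathcal C$ and $i'\in\mathcal G$ have the same profile. Lemma 4, applied to the copy of $h_0$ anchored at $i$, gives $i'\in\mathcal C^+$. If $i'\notin\mathcal C$, then Lemma 4 contradicts the choice of the probe separating $i$ and $i'$. Thus $\mathcal C$ is a union of profile classes of $\mathcal G$. We finish by showing that each of these classes is balanced.

*Step 4: count finite coordinates.* Let $F\subseteq[L]$ and $u\in\mathbb R^F$. Suppose that, for some $l_0\in F$, we have $u_{l_0}=1$ in the sparse case or $|u_{l_0}|=1$ in the dense case. Writing $c_F=(c_l)_{l\in F}$, we claim that

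$$\{i\in\mathcal G:c_F(i)\to u\}\ \text{ is balanced}.\tag{8}$$

For each $i\in\mathcal G$ with $c_F(i)$ unbounded, let its direction converge. Choose $\alpha\in(0,\infty)^F$ with

$$\alpha_{l_0}=1,\qquad\sum_l\alpha_l<1+\gamma/4,\qquad|\alpha^\top u-u_{l_0}|<\gamma/4.$$

We also require that $\alpha$ be orthogonal to none of the limiting directions, and to no difference between $u$ and another finite limit of $c_F$ on $\mathcal G$. This excludes only a null set of choices.

For $i\in\mathcal G$, the number $\alpha^\top c_F(i)$ tends to $\alpha^\top u$ if $c_F(i)\to u$, and stays away from it otherwise. Outside $\mathcal G$ it is at most $1-3\gamma/4$, in modulus in the dense case. So (8) follows if the forms $Z_\alpha=\sum_{l\in F}\alpha_lh_l$ in the two models have the same limiting multiplicity of the coefficient $\alpha^\top u$.

In the dense case this is Lemma 1.

In the sparse case, $\mathbb P(Z_\alpha>0)=O(p)$ by a union bound. Decompose each $h_l$ by Lemma 2. For fixed $\zeta>0$, the events $\{B_l>-\zeta\}$ are decreasing in the independent features. By Harris's inequality, their intersection has probability at least the product of their probabilities, which is bounded away from zero. Also $V_l\to0$ and $J_l\ge0$. Hence $Z_\alpha$ is sharp, with depth at most

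$$(1-3\gamma)(1+\gamma/4)<\alpha^\top u.$$

Lemma 3 applies, and (8) is proved.

*Step 5: count infinite coordinates.* Fix the profile of a member of $\mathcal C$, and let $F_0$ be its set of finite coordinates. This set includes the coordinate of the probe anchored at that member.

For $F\supseteq F_0$, consider the features of $\mathcal G$ whose profiles agree with the fixed one on $F_0$ and are finite on $F$. They form a disjoint union of sets of the form (8), so they are balanced. By inclusion–exclusion over $F$, so are those that agree on $F_0$ and are infinite everywhere else. This is exactly the profile class. Hence $\mathcal C$ is balanced, a contradiction. ∎

**Proof of Theorem 1.** Take $\tau$ from Lemma 5, with $K$ and $\varepsilon_1$ to be chosen. Each level set $\{f>s\}$ is trivial, an open halfspace, or a decreasing limit of open halfspaces with the same normal. So the bound on $\Delta$ applies to it. The conclusion of Lemma 5 applies whenever $P_M(f>s)<Kp$.

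Write $r_s(i)=p^{-1}{\rm Cov}(x_i,\mathbf 1[f>s])$. Then

$$\ell_M(i,f)=\mathbb Ex_i^2-2\,\mathbb Ex_i\,\mathbb Ef+\mathbb Ef^2-2p\int_0^1r_s(i)\,ds.$$

On passing to $M'$ and $\tau(i)$, the first two terms change by $O(\delta p)$. The third changes by $O(\delta)(p+\mathbb E_Mf^2)$, because $\mathbb Ef^2=\int_0^12s\,\mathbb P(f>s)\,ds$.

The levels with $P_M(f>s)\ge Kp$ form an interval starting at zero. By Markov's inequality, its length satisfies

$$s_0\le\big(\mathbb E_Mf^2/(Kp)\big)^{1/2}.\tag{9}$$

Since responses have modulus at most $2$, the last term changes by at most

$$2p(\varepsilon_1+4s_0)\le2\varepsilon_1p+4K^{-1/2}\big(p+\mathbb E_Mf^2\big).$$

Finally, $\mathbb E_Mf^2\le2\ell_M(i,f)+4p$. Taking $K$ large, $\varepsilon_1$ small and then $\delta$ small proves (1). ∎

### A.3 Proofs Related to Section 4.3

We use the following theorem of Li et al. (2001). If $\mathcal H$ has VC dimension at most $D$ and

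$$N\ge C\delta^{-2}p^{-1}\big(D\log(e/p)+\log(1/\beta)\big),$$

then $\Delta_{\mathcal H}(P_N,P)\le\delta$ with probability at least $1-\beta$.

**Proof of Theorem 2.** Take $\delta$ from Theorem 1 with accuracy $\varepsilon'=\varepsilon/20$. Halfspaces have VC dimension $n_p+1$. So, with probability $1-\beta$, the true model is feasible in step 1, and every feasible $\hat M$ is within $2\delta$ of it. Theorem 1 with $\mathcal V=\mathbb R^{n_p}$ gives (1).

Put $\ell_i^*=\inf_{f\in\mathcal F}\ell_M(i,f)$, which is at most $2p$. Applying (1) to $\hat f_{\tau(i)}$ and to its competitors gives

$$(1-\varepsilon')\,\ell_M(i,\hat f_{\tau(i)})\le(1+\varepsilon')\,\ell_i^*+2\varepsilon'p+\varepsilon p/2.$$

This implies the claim. ∎

**Proof of Corollary 1.** The family $\mathcal H_L(\mathcal V)$ is a union of at most $n_m^L$ families of VC dimension at most $L+1$. Apply the sampling theorem to each with failure probability $\beta/n_m^L$, and then apply Theorem 1. ∎

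### A.4 Proofs Related to Section 4.4

Here ${\rm Var}(x_1)\ge v_0p$, where $v_0=S_0\,\mathbb Ea^2$.

**Lemma 6.** *There are $\eta_0,K_0>0$ with the following property. If $|r_h(i)|\le\eta_0$ for every probe with normal $v$ and $P_M(h>0)\le K_0p$, then every latent with direction $v$ has $\ell_M(i,f)\ge\frac34{\rm Var}(x_i)$.*

*Proof.* We may assume $\ell_M(i,f)\le p$, so that $\mathbb Ef^2\le4p$. By (9), ${\rm Cov}(x_i,f)\le p(\eta_0+4K_0^{-1/2})$. Choose the constants so that this is at most $v_0p/8$, and use $\ell_M(i,f)\ge{\rm Var}(x_i)-2\,{\rm Cov}(x_i,f)$. ∎

**Proof of Theorem 3.** Put $Q=\log(e/p)$ and $s^2=c_1/Q$, for a small constant $c_1$. Draw the columns independently:

$$w_1\sim\mathcal N(0,I/n_p),\qquad w_j\sim\mathcal N\Big(0,\frac{s^2I}{(n-1){\rm Var}(x_1)}\Big)\quad(j\ge2).$$

Let $n\to\infty$ with everything else fixed. The covariance of $\sum_{j\ge2}x_jw_j$ given $W_p$ tends to $s^2I$, and $\max_{j\ge2}\|w_j\|\to0$, both in probability. By the Berry–Esseen theorem, the centered projections of this sum on unit vectors converge uniformly to $\mathcal N(0,s^2)$ in Kolmogorov distance. We may therefore compute losses and responses with Gaussian interference, at a cost of $o(1)$.

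*A good latent exists.* For large $d_0$, we have $\|w_1\|\ge1/2$ with probability at least $0.9$. Take $v=w_1/\|w_1\|^2$, and choose the bias so that the preactivation is $x_1+\xi-\gamma$. Here $\xi$ is centered Gaussian with variance at most $4s^2$. The clipped ReLU has loss at most

$$p(\gamma^2+4c_1)+(p/e)^{\gamma^2/(8c_1)}.$$

Choosing $\gamma$ and then $c_1$ small makes this less than $v_0p/4$.

*Poorly aligned latents fail.* Let $\|v\|=1$ and $|v^\top w_1|\le\vartheta\sqrt{c_1}$, with $\vartheta\le1/2$. Feature 1 shifts a probe with normal $v$ by at most $\vartheta\sqrt Q$ standard deviations. Hence

$$|r_h(1)|\le\sup_{|u|\le\vartheta\sqrt Q}|\Phi(z+u)-\Phi(z)|+o(1),$$

where $\Phi$ is the standard normal distribution function and $\Phi(z)$ is the Gaussian firing probability when $x_1=0$.

For the probes in Lemma 6, $\Phi(z)\le2K_0p/S_0$. If $p$ is below a suitable constant, this forces $z\le-\sqrt Q$, and the supremum is at most $\Phi(-\sqrt Q/2)\le\eta_0/2$. For larger $p$, the number $Q$ is bounded, and a small constant $\vartheta$ gives the same bound. By Lemma 6, every latent with direction $v$ has loss at least $\frac34{\rm Var}(x_1)$.

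*The learner is poorly aligned.* Let $X_j\in\mathbb R^N$ list the labels of feature $j$, and put

$$\Sigma=\frac1{(n-1){\rm Var}(x_1)}\sum_{j\ge2}X_jX_j^\top.$$

By the law of large numbers, $\Sigma\succeq I/2$ with probability tending to one. Given the labels, the $k$-th coordinates of the data equal $w_{1k}X_1+\mathcal N(0,s^2\Sigma)$, independently over $k$.

The posterior of $w_1$ thus has covariance at most $I/n_p$. Its mean has expected squared norm at most $X_1^\top\Sigma^{-1}X_1/(s^2n_p)$. So the learner's unit direction $\hat v$ satisfies

$$\mathbb E\big[(\hat v^\top w_1)^2;\ \Sigma\succeq I/2\big]\le\frac{2Np}{s^2n_p}+\frac1{n_p}\le\frac{2c}{c_1}+\frac1{d_0}.$$

For small $c$ and large $d_0$, Markov's inequality gives $|\hat v^\top w_1|\le\vartheta\sqrt{c_1}$ with probability at least $0.9-o(1)$. Averaging over $W_p$ proves the theorem. ∎

In this construction every other feature has response $o(1)$ to every probe, by (7). A method with the guarantees of Theorem 2 would therefore find a good latent for feature 1 by returning the latent with the smallest simulated loss. So the lower bound applies to Theorem 2 despite its unknown permutation.

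**Proof of Proposition 2.** Let $4\mid n$, and compare the one-row matrices

$$c_j=2+\cos\frac{2j\pi}n,\qquad c_j'=2+\cos\frac{(2j+1)\pi}n\qquad(j\in[n]).$$

Their power sums agree in all degrees below $n$. Let $\phi$ be the characteristic function of $x_1$, and choose $t_1>0$ so that $\log\phi$ is analytic on a neighborhood of $\{|z|\le6t_1\}$.

For $|t|\le t_1$, Taylor expansion shows that $\prod_j\phi(tc_j)$ and $\prod_j\phi(tc_j')$ differ by $O(n2^{-n})$. For $|t|\ge t_1$, each factor has modulus at most some $q\in(1/2,1)$ and is within $1/|t|$ of $1/2$. Each product is then within $nq^{n-1}/|t|$ of $2^{-n}$.

Both laws consist of an atom of mass $2^{-n}$ at zero and a density on $[0,3n]$. By Plancherel's theorem and the Cauchy–Schwarz inequality, their total variation distance is $e^{-\Omega(n)}$.

The latent $f(y)=y/(3n)$, clipped to $[0,1]$, has loss $A-2c_i{\rm Var}(x_1)/(3n)$ on feature $i$, with the same $A$ in both models. Some $c_i$ equals $2$, whereas $|c_j'-2|\ge\sin(\pi/n)$ for all $j$. So no output satisfies (1) for both models when $\varepsilon$ is a small multiple of $n^{-2}$. A successful method would distinguish the two models, which requires $e^{\Omega(n)}$ samples. ∎

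**Proof of Proposition 3.** For every constant $g>1$, it is NP-hard to distinguish set systems that have an exact cover by $k$ sets from those in which every cover needs at least $gk$ sets (Bellare et al., 1993; see Arora et al., 1997).

Given a system of $m$ sets, introduce feature 1 and one feature for each set $A$. Let the rows of $W_p$ span the rational subspace

$$\Big\{c:\ \sum_{A\ni e}c_A=-m\,c_1\ \text{ for every element }e\Big\}.$$

This subspace is then exactly the set of coefficient vectors of probes. Set $p=\gamma/k$, for a fixed rational $0<\gamma\le\min(v_0/4,1-S_0)$.

An exact cover $\mathcal E$ by $k$ sets gives the latent ${\rm ReLU}(x_1-m\sum_{A\in\mathcal E}x_A)$. It lies in $[0,x_1]$ and equals $x_1$ unless a feature of $\mathcal E$ is active. Its loss is at most $kp\cdot p\le\frac14{\rm Var}(x_1)$.

Suppose instead that every cover needs $gk$ sets. A probe with $c_1=0$ has zero response, and any other can be rescaled so that $|c_1|=1$. Each element then belongs to a set with $|c_A|\ge1$, so there are at least $gk$ such sets. By (7) and (F1), $|r_h(1)|\le C(g\gamma)^{-1/2}$. For large $g$, Lemma 6 completes the proof. ∎

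## Appendix B: Discussions of the Theoretical Framework

**Some knowledge of the feature law is necessary.** Let $W_p=[I\ \ I]$ with i.i.d. features. By symmetry, no decoder has loss below $\frac12{\rm Var}(x_i)$ on any feature. Now regard the average of each pair as one feature, with matrix $2I$. The data are unchanged, but recovery is perfect. Without information about the law or a restriction on the matrix, the ground truth loss is therefore not a function of the data. Theorems 1 and 2 need the law only to an accuracy $\delta$ that is independent of $n$, $n_p$ and $p$.

**Cases left open.** The proofs require independent features with nearly equal laws and atomless amplitudes. They do not cover dependent features or widely varying frequencies. They also require each latent to be a monotone function of one projection, which excludes per-sample Top-$k$ and deep encoders. Explicit constants, and natural classes of matrices for which both training steps are efficient, remain open as well.
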